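\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Local Nonconvexity and the Communication Cost of Stable Acceleration in Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed aggregative optimization usually assumes an $m$-strongly convex global cost and allows nonconvex local costs. We show that a small local nonconvexity rules out accelerated communication if the output must depend stably on the costs. We consider $L$-smooth, $\nu$-weakly convex local costs, affine aggregation and $\kappa=L/m\ge100$. Algorithms are deterministic and may use any dimension-independent number of local gradient evaluations. The network is fixed and undirected, has diameter $D$, and contains two quarters of its agents at a distance of order $D$. Suppose that the output must be Lipschitz in the cost gradients, uniformly in the dimension and in the relative accuracy $\eps$. Then, as $\eps\to0$, the optimal number of communication rounds is
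\[
\Theta\Big(D\big(\sqrt\kappa+\kappa\min\{1,\nu/m\}\big)\ln(1/\eps)\Big).
\]
If the Lipschitz constant may grow like $\eps^{-S}$, there is a threshold at $S$ of order $\sqrt{1+\nu/m}-1$. Below it we determine the optimal number of rounds up to constants. Above it the accelerated rate is attainable up to a factor $\ln(2+\nu/m)$.
\end{abstract}

\section{Introduction}

In many coordination tasks, such as placing robots around their barycenter, the agents interact only through an average of their decisions. Li, Xie and Hong \cite{LXH} formulated this as distributed aggregative optimization and solved it by distributed aggregative gradient tracking (DAGT). Liu, Chen, Cai and Xu \cite{LCCX} added heavy-ball and Nesterov momentum, obtaining DAGT-HB and DAGT-NES. They proved $\mathbf R$-linear convergence, observed a speed-up and oscillations numerically, and listed sensitivity to the parameters and nonconvex objectives as open topics. In both papers only the \emph{global} cost is assumed convex.

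For convergence alone, convexity of the local costs matters little. In consensus optimization with condition number $\kappa$, on a network of diameter $D$, order $D\sqrt\kappa\ln(1/\eps)$ rounds can be necessary \cite{AS,Scaman}. Ye et al.\ \cite{Mudag} obtain the $\sqrt\kappa$ dependence, up to a logarithm, without local convexity. A general acceleration framework is given in \cite{DCat}.

Convergence is not the only concern when costs come from measurements. The exact minimizer is a Lipschitz function of the cost gradients, and one would like the computed solution to behave similarly. Gradient descent does, because its steps are nonexpansive \cite{HRS}. Nesterov's method is stable on quadratics \cite{CJY}, but Attia and Koren \cite{AK1} showed that it can amplify perturbations exponentially on general convex functions. Stability against perturbations of one prescribed size can be restored by solving a regularized problem to a matching accuracy \cite{AK2,ZYKH}; see also \cite{Ahn}. That approach gives no control of smaller perturbations.

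These stability results count gradient evaluations. In a network the scarce resource is communication, and between two rounds an agent can take as many small, stable gradient steps as it likes. Bounds on gradient evaluations therefore do not say how many \emph{rounds} a stable algorithm needs. We know of no earlier answer to this question. It turns out to depend on exactly the property that the assumptions of \cite{LXH,LCCX} leave free, namely the convexity of the local costs.

Let the local costs be $L$-smooth with curvature at least $-\nu$, and let the global cost be $m$-strongly convex. Put $\kappa=L/m$ and $\sigma=\sqrt{1+\nu/m}-1$. Our results concern deterministic first-order algorithms with dimension-independent budgets, affine aggregation, $\kappa\ge100$ and the limit $\eps\to0$. Below we state them for networks in which two quarters of the agents are at a distance of order $D$, such as paths, cycles and planar grids.
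\begin{enumerate}
\item We prove that an algorithm which amplifies perturbations by at most $\eps^{-S}$, with $S\le\sigma/25$, needs at least a constant times $D\kappa\min\{1,\sigma\}(1+S)^{-1}\ln(1/\eps)$ rounds (Theorem \ref{th:lower}). This holds for any message size and any number of local steps, and it assumes no span condition or continuity of the updates. Already for $\nu=m$, bounded amplification costs as many rounds, in order, as gradient descent with exact averaging.
\item We construct a splitting algorithm, DA-PR, that uses $O(D\sqrt\kappa\ln(2+\nu/m)\ln(1/\eps))$ rounds and has amplification $\eps^{-O(\sigma)-o(1)}$ (Theorem \ref{th:pr}). With convex local costs, stability thus does not change the order of the communication cost.
\item Adding a simple intermittent-momentum scheme, DA-IM, we show that the lower bounds are tight for $S\le\sigma/25$ (Theorem \ref{th:main}). In particular, the accelerated rate is compatible with bounded amplification exactly when $\nu=O(m/\sqrt\kappa)$.
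\end{enumerate}

The mechanism behind the lower bound is the following. An agent that takes local steps may pass through points where its own cost is slightly concave. The other agents' costs make up for this, but they can be evaluated at those points only after a delay. We show that each exchange across the network undoes only a limited amount of the resulting expansion.

Section II sets up the problem. Section III proves the lower bound. Sections IV and V analyse DA-PR and DA-IM, and Section VI concludes. The remaining proofs are in the Appendix.

\section{Preliminaries and Problem Setup}

\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\operatorname{col}$ for stacking. The letters $c_0,C_0,C$ denote positive absolute constants, and $C$ may change from line to line. We write $a\asymp b$ if $a/C\le b\le Ca$. A constant $C_*$ may depend on $m,L,\nu$ and fixed tuning parameters, but not on $\eps$, the dimensions or the costs. Throughout, $\ell=\ln(1/\eps)$. We identify $\mathbb C$ with $\R^2$, and $\ip{\cdot}{\cdot}$ is always the real inner product.

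\subsection{Graph Theory}
The $N\ge2$ agents are the vertices of a known connected undirected graph of diameter $D$. Let $\Delta\ge1$ be the largest distance between two vertex sets $\mathcal S_1,\mathcal S_2$ that each contain at least $N/4$ agents. Paths, cycles, planar grids and complete graphs have $\Delta\asymp D$. By summing along a breadth-first tree and broadcasting the result, the agents can compute an exact average in $2D$ rounds.

\subsection{Problem Formulations}
The problem is
\begin{equation}\label{eq:prob}
\min_x\ F(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i),
\end{equation}
where $x=\operatorname{col}(x_1,\dots,x_N)$, $x_i\in\R^{n_i}$ and $u(x)\in\R^d$. Its minimizer is $x^*$. For $z=(x,y)$ with $y=\operatorname{col}(y_1,\dots,y_N)\in\R^{Nd}$, put $f(z)=\sum_if_i(x_i,y_i)$. We fix $m>0$ and $0\le\nu\le L$, and set
\[
\kappa=L/m\ge100,\qquad \sigma=\sqrt{1+\nu/m}-1 .
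\]

\begin{assumption}
The global cost $F$ is $m$-strongly convex.
\end{assumption}
\begin{assumption}
Each $f_i$ has an $L$-Lipschitz gradient, and $f_i+\frac\nu2\|\cdot\|^2$ is convex on $\R^{n_i}\times\R^d$.
\end{assumption}
\begin{assumption}
Each $\phi_i$ is affine, and its linear part $B_i$ satisfies $\|B_i\|\le1$.
\end{assumption}

Then $F$ is $2L$-smooth, and the assumptions on the functions in \cite{LCCX} hold. The choice $\nu=L$ places no convexity requirement on the local costs. The placement problem of \cite{LCCX} has $\nu=0$.

\begin{definition}[algorithm]
An algorithm runs for $R$ rounds, in each of which neighbors exchange messages of any size. Before, between and after the rounds, agent $i$ may adaptively evaluate $f_i$ and $\nabla f_i$ at arbitrary points. It knows $\phi_i$, and finally outputs $\hat x_i$. Queries, messages and outputs are deterministic Borel functions of what the agent has seen. They may depend on the dimensions $n_i,d$, but $R$ and some finite bound on the number of queries do not.
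\end{definition}

\begin{definition}[accuracy and sensitivity]
An algorithm is $\eps$-accurate if $\|\hat x-x^*\|\le\eps\|x^*\|$ for every problem satisfying Assumptions 1--3, in all dimensions. Its sensitivity is the least $\Lambda\in[0,\infty]$ such that
\[
\|\hat x-\hat x'\|\le\frac{\Lambda}{m}\,\sup_z\|\nabla f(z)-\nabla f'(z)\|
\]
for any two such problems with the same dimensions and the same $\phi_i$.
\end{definition}

Here the origin serves as the initial point. Since $\sup\|\nabla F-\nabla F'\|\le\sqrt2\sup\|\nabla f-\nabla f'\|$, the exact minimizer has sensitivity at most $\sqrt2$.

\begin{definition}[time constant and exponent]
A method is a family of $\eps$-accurate algorithms, $0<\eps<1$, with $R_\eps$ rounds and sensitivity $\Lambda_\eps$. Its time constant and its exponent are
\[
\limsup_{\eps\to0}\frac{R_\eps}{\ell}\qquad\text{and}\qquad\limsup_{\eps\to0}\frac{\ln(1+\Lambda_\eps)}{\ell}.
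\]
We denote by $\tau^*(S)$ the infimum of the time constants of all methods with exponent at most $S$.
\end{definition}

An iteration that converges $\mathbf R$-linearly with factor $\rho$ per round, uniformly over the class, has time constant at most $1/\ln(1/\rho)$. We need two standard lemmas.

\begin{lemma}[\cite{Nes,Beck}]\label{lem:basic}
Let $g$ be $\alpha_1$-strongly convex and $\alpha_2$-smooth, with $0\le\alpha_1\le\alpha_2$.
\begin{enumerate}
\item If $b=\nabla g(x)-\nabla g(x')$ and $\xi=x-x'$, then $(\alpha_1+\alpha_2)\ip b\xi\ge\|b\|^2+\alpha_1\alpha_2\|\xi\|^2$.
\item For $0<\alpha\le1/\alpha_2$, the map $x\mapsto x-\alpha\nabla g(x)$ is $(1-\alpha\alpha_1)$-Lipschitz.
\item If $g$ has a minimum, then $\sqrt{g-\min g}$ is $\sqrt{\alpha_2/2}$-Lipschitz.
\item The point $v^+=c-\nabla g(c)/\alpha_2$ satisfies
\begin{equation}\label{eq:three}
g(v^+)-g(w)\le\tfrac{\alpha_2-\alpha_1}2\|c-w\|^2-\tfrac{\alpha_2}2\|v^+-w\|^2\quad\text{for all }w.
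\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[{cf.\ \cite[Ch.~10]{Beck}}]\label{lem:mom}
Let $0<\alpha_1\le\alpha_2$ and $\theta=\sqrt{\alpha_1/\alpha_2}$, and let $g$ be $\alpha_1$-strongly convex with minimizer $v^*$. Define $V\ge0$ by
\[
V(v,v^-)^2=\tfrac2{\alpha_2}\big(g(v)-g(v^*)\big)+\|v-(1-\theta)v^--\theta v^*\|^2 ,
\]
and let $c=v+\frac{1-\theta}{1+\theta}(v-v^-)$. Then $\|v-v^*\|$ and $\|c-v^*\|$ are at most $V(v,v^-)/\theta$. Any point $v^+$ that satisfies \eqref{eq:three} has $V(v^+,v)\le(1-\theta/2)V(v,v^-)$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\section{The Lower Bound}

We first reduce the network to two parties. Put $\mu=10/\kappa$ and $\nu_0=\mu\nu/(2m)$. Call a pair of $C^2$ functions $(G_1,G_2)$ on $\R^d$ \emph{admissible} if
\begin{equation}\label{eq:adm}
-\nu_0I\preceq\nabla^2G_j\preceq4I\quad(j=1,2),\qquad\nabla^2G_1+\nabla^2G_2\succeq2\mu I .
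\end{equation}
Let $u^*$ minimize $G_1+G_2$.

In a \emph{protocol} with $Q$ epochs, party $j$ makes a fixed number of queries to $(G_j,\nabla G_j)$ in each epoch. A query \emph{sees} all queries of earlier epochs and the earlier queries of its own party, and it is a Borel function of their answers. We regard the output $\hat u$ as one last query, made by party 1 in epoch $Q+1$. The total number $M$ of queries does not depend on $d$.

The protocol is $\eps$-accurate if $\|\hat u-u^*\|\le\eps\|u^*\|$ for all admissible pairs in all dimensions. It is $\Lambda_0$-Lipschitz if $\|\hat u-\hat u'\|\le\Lambda_0\max_j\sup\|\nabla G_j-\nabla G_j'\|$ for any two admissible pairs.

\begin{lemma}\label{lem:red}
An $\eps$-accurate algorithm with $R$ rounds and sensitivity $\Lambda$ yields an $\eps$-accurate, $(2\Lambda/\mu)$-Lipschitz protocol with $Q=\lfloor R/\Delta\rfloor+1$ epochs.
\end{lemma}
\begin{proof}
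Let every $\phi_i$ be the identity. For $i\in\mathcal S_j$ put
\[
f_i(x_i,u)=\frac m2\|x_i-u\|^2+\frac{m}{\mu}\,\frac{N}{2|\mathcal S_j|}\,G_j(u),
\]
and omit the last term for the other agents. Since $N/(2|\mathcal S_j|)\le2$, the Hessian of $f_i$ lies between $-\nu I$ and $(2m+0.8L)I\preceq LI$. The global cost is $\frac m2\sum_i\|x_i-u(x)\|^2+\frac{Nm}{2\mu}(G_1+G_2)(u(x))$. It is $m$-strongly convex, and $x_i^*=u^*$ for all $i$. With $\hat u=\frac1N\sum_i\hat x_i$, the accuracy and Lipschitz claims follow from the Cauchy--Schwarz inequality.

Let epoch $k$ consist of the queries made after at least $(k-1)\Delta$ and fewer than $k\Delta$ rounds. Information needs $\Delta$ rounds to pass between $\mathcal S_1$ and $\mathcal S_2$. So a query of one set depends on the other set's answers only through earlier epochs.
\end{proof}

The next lemma is the chain argument of \cite{AS,Scaman}, with a resisting oracle \cite{NY} in place of a span condition.

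\begin{lemma}\label{lem:chain}
Every $\eps$-accurate protocol has $Q\ge\ell/(2\sqrt\mu)-C_*$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\subsection{Auxiliary Results}

The main argument has four steps:
\begin{enumerate}
\item run the protocol on an almost quadratic problem and extract a linear system from the run;
\item show that the response of this system to certain curvatures is realized by two nearby admissible pairs;
\item extrapolate in the curvature, at a cost that depends on the number of epochs and not on the number of queries;
\item compare the result with the decay of the true solution.
\end{enumerate}
Random embeddings are a standard tool for oracle lower bounds \cite{NY,WS}. The idea of planting curvature between two nearby trajectories is due to Attia and Koren \cite{AK1}.

\emph{Parameters.} Fix $\mu_1\in(\mu,2\mu]$ and $0<\varrho\le\min\{\mu+\nu_0,1/2\}$. Define $t_0,t>0$ by
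\[
\sinh^2(t_0/2)=\mu_1,\qquad\sinh^2(t/2)=\varrho .
\]
Fix an $\eps$-accurate, $\Lambda_0$-Lipschitz protocol with $\Lambda_0<\infty$. Let $E=\R^{d_0}$, with coordinates indexed modulo an integer $d_0>2M+\ell/t_0$. Let $b\in E$ be the $0$th unit vector, and put
\[
(Hy)_s=\tfrac14(2y_s-y_{s-1}-y_{s+1}),\qquad\Psi(y)=\tfrac12\ip{Hy}y-\ip by,\qquad y^\circ=(H+\mu_1I)^{-1}b .
\]
Note that $0\preceq H\preceq I$.

Let $0<\eta\le\min\{\eps,\mu/2\}$ be sufficiently small in terms of all these data. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on an interval $[0,\iota]$ with $\iota>0$, vanishes on $[1,\infty)$, and satisfies $|s\chi'(s)|,|s^2\chi''(s)|\le\eta$. A slowly varying function of $\ln s$ will do. Suppose that $|\varphi(z)|\le C\|z\|^2$ and $\|\nabla\varphi(z)\|\le C\|z\|$ for $\iota\rho\le\|z\|\le\rho$. Then the product rule gives, for any $\rho>0$ and in any dimension,
\begin{equation}\label{eq:cut}
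\nabla^2\big(\chi(\|z\|/\rho)\varphi(z)\big)=\chi(\|z\|/\rho)\nabla^2\varphi(z)+O(\eta).
\end{equation}

Finally, choose radii $\eta=r_0>r_1>\dots>r_{4^M}$, each sufficiently small in terms of the preceding one. We shall work with two consecutive radii $r>r'$. The symbol $C(r)$ denotes a constant that depends only on $r$ and on the data fixed before the radii. Our finitely many requirements on the radii all have the form $C(r)r'\le1$, so they can be met by choosing the radii in turn.

\emph{The adversary.} Let $Z$ be a $d\times d_0$ matrix with independent $\mathcal N(0,1/d)$ entries. Fix a finite $r_{4^M}$-net of the ball of radius $2/r_{4^M}$ in $E$. The adversary keeps two integers, initially $(k_-,k_+)=(0,4^M)$. It also keeps two functions, initially $\Psi_1=\Psi_2=\Psi$, and a list of \emph{centers} $y_p\in E$, initially empty. It treats the queries epoch by epoch, party 1 first. A query $u$ of party $j$ is handled as follows.
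\begin{enumerate}
\item Let $k=(k_-+k_+)/2$. If $\|u\|>1/r_k$, call the query \emph{remote}, set $k_+=k$, and answer with the value and gradient of $\frac{\mu_1}2\|u\|^2$. Otherwise set $k_-=k$ and continue.
\item Let $y$ be the net point nearest to $Z^\top u$, and recompute $k=(k_-+k_+)/2$. If some center is within $r_k$ of $y$, assign the query to the first such center and set $k_+=k$. Otherwise set $k_-=k$, create a center $y_p=y$, and assign the query to it.
\item If a center was created, do the following for $j'=1,2$. Choose a unit vector $v$ orthogonal to $\nabla\Psi_{j'}(y_p)$ and to all slopes defined so far. Add to $\Psi_{j'}$ the bump $\eta_1r_k\,\chi(\|\cdot-y_p\|/r_k)\ip v{\cdot-y_p}$. Then define the \emph{slope} $\gamma_{p,j'}=\nabla\Psi_{j'}(y_p)$, and let $\hat\Psi_{p,j'}$ be the affine function tangent to $\Psi_{j'}$ at $y_p$.
\item If the query is assigned to $y_p$, answer with the value and gradient of $\frac{\mu_1}2\|u\|^2+\hat\Psi_{p,j}(Z^\top u)$. We say that the query \emph{reveals} the index $(p,j)$.
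\end{enumerate}
All choices follow fixed rules. The number $\eta_1>0$ depends only on $\eta,\chi,M$. It is so small that the values, gradients and Hessians of $\Psi_j-\Psi$ stay below $\eta$. A new bump does not change the tangents at older centers. From now on $\Psi_1,\Psi_2$ denote the final functions.

The interval $[k_-,k_+]$ is halved at most $2M$ times, so $k_-<k_+$ at the end. With the final values put $r=r_{k_-}$ and $r'=r_{k_-+1}$. The halving has separated the scales:
\begin{itemize}
\item remote queries have norm above $1/r'$, and the others have norm at most $1/r$;
\item centers are at least $r$ apart, and the net point of each non-remote query is within $r'$ of its center.
\end{itemize}

The \emph{script} of a run lists, for each query, either the word ``remote'' or its net point. It determines $r$, $r'$, the centers, the slopes and the functions $\Psi_j$. The set of possible scripts is finite and does not depend on $d$. Hence we can fix one script whose probability is at least some $p_0>0$ for infinitely many $d$. Below, $d\to\infty$ along this sequence.

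For a query $q$, let $\mathcal K_q$ be the set of indices revealed by the queries that $q$ sees. For a center $p$, let $\mathcal K^p$ be the intersection of the sets $\mathcal K_q$ over all queries $q$ assigned to $p$. It involves only centers created before $p$.

\begin{lemma}\label{lem:span}
The matrix $\Gamma$ whose columns are the slopes has full column rank, and $\|\Gamma\|,\|\Gamma^+\|\le C(r)$. For every center there are real coefficients with $|c^p_{p',j}|\le C(r)$ such that
\[
\bar y_p:=\sum_{(p',j)\in\mathcal K^p}c^p_{p',j}\gamma_{p',j}\qquad\text{satisfies}\qquad\|\bar y_p-y_p\|\le C(r)r' .
\]
\end{lemma}
\begin{proof}
For arbitrary $Z$, answer each query with the function that the fixed script prescribes for it. Then the query point $u_q$ is a function of the vectors $Z\gamma_{p,j}$ with $(p,j)\in\mathcal K_q$. Let $\Pi_q$ be the projection onto the orthogonal complement of these slopes. The matrix $Z\Pi_q$ is independent of $u_q$, so $\Pi_qZ^\top u_q$ has conditional mean square at most $d_0\|u_q\|^2/d$.

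For large $d$ there is therefore a $Z$ that produces the fixed script, has $\|Z\|\le2$, and satisfies $\|\Pi_qZ^\top u_q\|\le r'$ for all non-remote $q$. If $q$ is assigned to $p$, then $\|Z^\top u_q-y_p\|\le2r'$. Thus $\|y_p\|\le3/r$, and $\|y_p-\Gamma c_q\|\le3r'$ for some vector $c_q$ supported on $\mathcal K_q$.

There are at most $2M$ slopes. Each has norm at most $C(r)$ and distance at least $\eta_1r$ from the span of the earlier ones. This proves the claims about $\Gamma$. It follows that the vectors $c_q$ belonging to one center have norm at most $C(r)$ and differ by at most $C(r)r'$. Take one of them and delete its entries outside $\mathcal K^p$.
\end{proof}

We now attach a complex linear system to the script. Let $\bar\jmath(p)$ be the party that did \emph{not} create the center $p$. Given $h\in\mathbb C$, real numbers $\lambda_p$ and inputs $e_{p,j}\in\mathbb C$, define recursively
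\begin{equation}\label{eq:sys}
\xi_p=\sum_{(p',j)\in\mathcal K^p}c^p_{p',j}\,a_{p',j},\qquad a_{p,j}=\big(h+\lambda_p\mathbf 1_{\{j=\bar\jmath(p)\}}\big)\xi_p+e_{p,j}.
\end{equation}
Here $\xi_p$ is the displacement of a query and $a_{p,j}$ is that of a gradient. The party that reaches $y_p$ first sees the curvature $h$. The other party receives the extra curvature $\lambda_p$, which keeps the sum convex. We always assume
\begin{equation}\label{eq:range}
|h-\tfrac12|\le\tfrac12+\varrho,\qquad|e_{p,j}|\le1 .
\end{equation}

\begin{lemma}\label{lem:real}
In the fixed script the output is assigned to a center $o$, and $\|\bar y_o-y^\circ\|\le C_*\eps$. If \eqref{eq:range} holds and all $\lambda_p\in\{2\varrho,1+2\varrho\}$, then $|\xi_o|\le C(1+\Lambda_0)$.
\end{lemma}
\begin{proof}
Fix such a solution of \eqref{eq:sys}. Its entries are bounded by $C(r)$. By Lemma \ref{lem:span} there is a real linear map $\Theta:E\to\R^2$ with $\Theta\gamma_{p,j}=a_{p,j}$ and $\|\Theta\|\le C(r)$. Then $\Theta\bar y_p=\xi_p$. Let $\delta>0$ be sufficiently small in terms of all the radii, and then let $d$ be sufficiently large.

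\emph{Step 1: two runs with the same script.} Let $W$ be a $d\times2$ matrix with independent $\mathcal N(0,1/d)$ entries, independent of $Z$. Put
\[
\bar Z=Z(I-\delta^2\Theta^\top\Theta)^{1/2},\qquad Z^\pm=\bar Z\pm\delta W\Theta,\qquad U=[\bar Z,\ W].
\]
Each $Z^\pm$ has the law of $Z$. Comparing covariances shows that the pair $(Z^+,Z^-)$ has the law of the pair
\[
Z(I-2\delta^2\Theta^\top\Theta)^{1/2}+\sqrt2\,\delta W_i\Theta,\qquad i=1,2,
\]
where $W_1,W_2$ are independent copies of $W$. These two matrices are independent and identically distributed given $Z$. By Jensen's inequality, both $Z^+$ and $Z^-$ produce the fixed script with probability at least $p_0^2$.

The Gaussian matrix $W\mp\delta Z^\pm\Theta^\top$ is uncorrelated with $Z^\pm$. It is therefore independent of every query $u$ in the run with $Z^\pm$. So $W^\top u\mp\delta\Theta(Z^\pm)^\top u$ has conditional mean square at most $2\|u\|^2/d$. We may thus fix matrices for which both runs follow the script, $\|U^\top U-I\|\le\eta$, $\|Z^\pm\|\le2$, and this vector has norm at most $\delta r'$ for all non-remote queries. For a query $u$ assigned to $p$ in the run with $Z^\pm$, the coordinates $(y,w)=U^\top u$ then satisfy
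\begin{equation}\label{eq:loc}
\|y-y_p\|\le3r',\qquad|w\mp\delta\xi_p|\le\delta\,C(r)r'\le\delta\iota .
\end{equation}
The answer to this query comes from the function $\frac{\mu_1}2\|u\|^2+\hat\Psi_{p,j}(y)\pm\delta\ip{a_{p,j}}w$.

\emph{Step 2: functions that give these answers.} If $|\xi_p|<1$, put $A_{p,j}=0$. Otherwise define, in the orthonormal basis $(\xi_p,\mathrm i\xi_p)/|\xi_p|$ of $\R^2$,
\[
A_{p,j}=\begin{pmatrix}\operatorname{Re}h&\operatorname{Im}h\\ \operatorname{Im}h&1-\operatorname{Re}h\end{pmatrix}+\lambda_p\mathbf 1_{\{j=\bar\jmath(p)\}}I ,
\]
so that $a_{p,j}-A_{p,j}\xi_p=e_{p,j}$. In both cases $|a_{p,j}-A_{p,j}\xi_p|\le5$. The first matrix has eigenvalues $\frac12\pm|h-\frac12|\in[-\varrho,1+\varrho]$. Hence the pair $(X_1,X_2)=(A_{p,1},A_{p,2})$ satisfies
\begin{equation}\label{eq:cone}
-\varrho I\preceq X_j\preceq\tfrac72I,\qquad X_1+X_2\succeq0 .
\end{equation}
Dropping the indices of $A_{p,j}$, $a_{p,j}$ and $\xi_p$, define on $\R^2$
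\[
\psi^\pm_{p,j}(w)=\tfrac12\ip{Aw}w-\tfrac12\sum_{\omega\in\{\xi,-\xi\}}\chi(|w-\omega|)\ip{A(w-\omega)}{w-\omega}+\tfrac12\ip{A\xi}\xi\pm\ip{a-A\xi}w .
\]
If $A\ne0$, the two cutoffs are never positive at the same point. So $\psi^\pm_{p,j}(w)=\pm\ip aw$ for $|w\mp\xi|\le\iota$. Put $\chi_p(y,w)=\chi(2\|(y-y_p,w)\|/r)$. At any point at most one $\chi_p$ is positive. Define
\begin{align*}
\Phi_j^\pm(y,w)&=\Psi_j(y)+\sum_p\chi_p(y,w)\Big[\hat\Psi_{p,j}(y)-\Psi_j(y)+\delta^2\psi^\pm_{p,j}(w/\delta)\Big],\\
G_j^\pm(u)&=\tfrac{\mu_1}2\|u\|^2+\chi(\iota r\|u\|)\,\Phi_j^\pm(U^\top u).
\end{align*}
By \eqref{eq:loc}, the pair $(G_1^\pm,G_2^\pm)$ gives exactly the answers of the run with $Z^\pm$ at all non-remote queries. It also does so at remote queries, because $r'\le\iota r$. So this run is the actual run of the protocol on this pair.

\emph{Step 3: admissibility.} The function $\psi^\pm_{p,j}-\frac12\ip{A\cdot}\cdot$ is $C(r)$-Lipschitz and is bounded by $C(r)$ at the origin. For small $\delta$, the bracket in $\Phi_j^\pm$ therefore satisfies the growth conditions for \eqref{eq:cut} around $(y_p,0)$. Apply \eqref{eq:cut} to the cutoffs in $\psi^\pm_{p,j}$, then to those in $\Phi^\pm_j$, and then to the one in $G^\pm_j$. The last application is valid because $\Phi_j^\pm(0)$, $\nabla\Phi_j^\pm(0)$ and $\nabla^2\Phi_j^\pm$ are bounded by absolute constants. The cutoffs do not depend on $j$, so at every point
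\[
\nabla^2G_j^\pm=\mu_1I+UX_jU^\top+O(\eta),
\]
where $(X_1,X_2)$ is a convex combination of the pairs $(0,0)$, $(H\oplus0,H\oplus0)$ and $(0\oplus A_{p,1},0\oplus A_{p,2})$. All of these satisfy \eqref{eq:cone}. We have $\|U\|^2\le1+\eta$, $\mu<\mu_1\le1/5$ and $\varrho\le\mu+\nu_0$. Thus \eqref{eq:adm} holds when $\eta$ is small.

\emph{Step 4: accuracy.} Apply the construction to the zero solution of \eqref{eq:sys}, with $\Theta=0$ and $Z^\pm=Z$. For $\|u\|\le1/r$ we have
\[
\nabla G_j^\pm(u)=\mu_1u+Z\nabla\Psi(Z^\top u)+O(\eta).
\]
The point $Zy^\circ$ has norm at most $2/\mu\le1/r$, and the gradient there has norm at most $C_*\eta$. By strong convexity $\|u^*-Zy^\circ\|\le C_*\eta$. By accuracy $\|\hat u-Zy^\circ\|\le C_*\eps$. So the output is not remote, and its center satisfies $\|\bar y_o-y^\circ\|\le C_*\eps$. These are properties of the script alone.

\emph{Step 5: sensitivity.} Return to the given solution. We have
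\[
G_j^+-G_j^-=2\delta\,\chi(\iota r\|u\|)\sum_p\chi_p(y,w)\ip{a_{p,j}-A_{p,j}\xi_p}w .
\]
On the support of $\chi_p$ we have $|w|\le1$ and $|w|\,\|\nabla\chi_p\|\le\eta$. Hence $\sup\|\nabla G_j^+-\nabla G_j^-\|\le C\delta$. On the other hand, \eqref{eq:loc} gives $|W^\top(\hat u^+-\hat u^-)|\ge2\delta(|\xi_o|-1)$, and $\|W\|\le2$. Therefore $\delta(|\xi_o|-1)\le C\Lambda_0\delta$.
\end{proof}

The next lemma removes the compensating curvature. This is the only step of the argument that uses the number of epochs.

\begin{lemma}\label{lem:extra}
If \eqref{eq:range} holds and all $\lambda_p=0$, then $|\xi_o|\le\Lambda_1:=C(1+\Lambda_0)e^{8\varrho Q}$.
\end{lemma}
\begin{proof}
Consider a center created in epoch $k\le Q$. Put it in layer $2k-1$ if both parties have a query assigned to it in epoch $k$, and in layer $2k$ otherwise. Give all centers of layer $l$ a common value $\lambda_p=\lambda^{(l)}$. If a center is created in epoch $Q+1$, it is $o$, and $\lambda_o$ does not affect $\xi_o$.

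Seeing is transitive, so $(p',j)\in\mathcal K^p$ implies $\mathcal K^{p'}\subseteq\mathcal K^p$. Consequently $\xi_p$ can depend on $\lambda_{p'}$ only if $(p',\bar\jmath(p'))\in\mathcal K^p$. We claim that this never happens for $p$ and $p'$ in the same layer.
\begin{itemize}
\item Let $p$ be in layer $2k-1$. Party $j$ reveals only indices of the form $(\cdot,j)$, and within an epoch the parties do not see each other. So $\mathcal K^p$ contains only indices revealed before epoch $k$. These belong to earlier layers.
\item Let $p$ and $p'$ be in layer $2k$. Then $\mathcal K^p$ contains only indices revealed by the end of epoch $k$, and $(p',\bar\jmath(p'))$ is not one of them.
\end{itemize}
Thus $\lambda^{(l)}$ enters \eqref{eq:sys} only through additional inputs $\lambda^{(l)}\xi_p$ in which $\xi_p$ is independent of $\lambda^{(l)}$. So $\xi_o$ is affine in each of the $2Q$ variables $\lambda^{(l)}$. Any affine function satisfies
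\[
\varphi(0)=(1+2\varrho)\varphi(2\varrho)-2\varrho\,\varphi(1+2\varrho).
\]
Using this in each variable, together with Lemma \ref{lem:real}, gives $|\xi_o|\le C(1+\Lambda_0)(1+4\varrho)^{2Q}$.
\end{proof}

\begin{lemma}\label{lem:key}
For sufficiently small $\eps$, every $\eps$-accurate, $\Lambda_0$-Lipschitz protocol with $Q$ epochs satisfies
\begin{equation}\label{eq:key}
\ln(1+\Lambda_0)\ge(t/t_0-1)\ell-8\varrho Q-C_* .
\end{equation}
The constant $C_*$ and the threshold for $\eps$ depend only on $\mu,\mu_1,\varrho$, and in particular not on $M$.
\end{lemma}
\begin{proof}
Let $P(h)$ be the value of $\xi_o$ when all $\lambda_p=0$ and all $e_{p,j}=-1$. This is a real polynomial of degree at most $M$. By Lemma \ref{lem:extra}, $|P|\le\Lambda_1$ on the disc in \eqref{eq:range}.

Let $v$ be a real unit eigenvector of $H$ with eigenvalue $h\in[0,1]$. We have $\|\gamma_{p,j}-(H\bar y_p-b)\|\le2\eta$. So the numbers $\xi_p=\ip v{\bar y_p}$ and $a_{p,j}=\ip v{\gamma_{p,j}}$ solve \eqref{eq:sys} with $\lambda_p=0$ and with inputs within $2\eta$ of $-\ip vb$. By linearity and Lemma \ref{lem:extra},
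\[
|\ip v{\bar y_o-P(H)b}|\le2\eta\Lambda_1 .
\]
Since $\Lambda_1$ does not depend on $\eta$, we may assume $2\eta\Lambda_1\sqrt{d_0}\le\eps$. Lemma \ref{lem:real} then gives $\|P(H)b-y^\circ\|\le C_1\eps$, where $C_1\ge1$ depends only on $\mu$.

The vector $y^\circ$ is the periodization of the sequence $e^{-t_0|s|}/\sqrt{\mu_1(1+\mu_1)}$, $s\in\mathbb Z$. Hence $y^\circ_s\ge e^{-t_0s}$ for $s\ge0$. Take $s=\lfloor t_0^{-1}\ln(1/(2C_1\eps))\rfloor$. Then $(P(H)b)_s\ge C_1\eps\ge\eps$.

Because $d_0>M+s$, this entry is the coefficient of $\zeta^s$ in the Laurent polynomial $P(\frac12-\frac14(\zeta+\zeta^{-1}))$. On the circle $|\zeta|=e^t$ we have $\frac14|\zeta+\zeta^{-1}|\le\frac12\cosh t=\frac12+\varrho$. Cauchy's estimate gives $\eps\le\Lambda_1e^{-ts}$, which implies \eqref{eq:key}.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:lower}
Let Assumptions 1--3 hold with $\kappa\ge100$. For methods in the sense of Definitions 1--3, $\tau^*(S)\ge\Delta\sqrt{\kappa/40}$ for every $S\ge0$. If $0\le S\le\sigma/25$, then also
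\begin{equation}\label{eq:lower}
\tau^*(S)\ge10^{-4}\,\Delta\kappa\,\frac{\min\{1,\sigma\}}{1+S}.
\end{equation}
\end{theorem}
\begin{proof}
The first bound follows from Lemmas \ref{lem:red} and \ref{lem:chain}.

For the second, take a method with time constant $\tau$ and exponent at most $S$. Put $a=\min\{\sigma/10,\,1+2.5S\}$ and $\varrho=\mu(1+a)^2$. Since $\sigma\le\sqrt\kappa$ and $\kappa\ge100$, we have $\varrho\le0.4$. Also $(1+a)^2\le1+\nu/(10m)$, so $\varrho\le\mu+\nu_0$.

Apply Lemmas \ref{lem:red} and \ref{lem:key}, divide by $\ell$, and let first $\eps\to0$ and then $\mu_1\to\mu$. We obtain
\[
S+\frac{8\varrho\tau}{\Delta}\ge\frac{\operatorname{arsinh}\sqrt\varrho}{\operatorname{arsinh}\sqrt\mu}-1\ge0.8\,a .
\]
The last step uses $\operatorname{arsinh}\sqrt\mu\le\sqrt\mu$ and $\operatorname{arsinh}'\ge0.8$ on $[0,\sqrt\varrho]$. Since $S\le0.4a$, it follows that
\[
\tau\ge\frac{\Delta\kappa}{200}\,\frac a{(1+a)^2}.
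\]
Finally, $a/(1+a)\ge\min\{1,\sigma\}/20$ and $1+a\le2.5(1+S)$.
\end{proof}

\begin{remark}
The theorem covers DAGT-HB and DAGT-NES with any tuning, and also their variants with restarts, line searches or local steps. Take $\nu=L$, which the assumptions of \cite{LCCX} allow. Any such method with time constant at most $\Delta\kappa/B$ has exponent at least $\min\{\sigma/25,\,10^{-4}B-1\}$.
\end{remark}

\section{DA-PR}

We now construct a fast method whose exponent has the order of the threshold $\sigma$. Problem \eqref{eq:prob} amounts to minimizing the separable function $f(z)$ over the affine subspace
\[
\mathcal V=\{(x,y):\ y_1=\dots=y_N=u(x)\}.
\]
On $\mathcal V$ the function $f$ is $m/2$-strongly convex. Let $z^*$ be its minimizer there, and let $z_0$ be the point of $\mathcal V$ with $x=0$. Then $\|z_0-z^*\|\le\sqrt2\|x^*\|$.

The projection $\Pi$ onto $\mathcal V$ maps $(x,y)$ to the point with blocks $(x_i-B_i^\top s,\ \bar y+s)$, where
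\[
\bar y=\frac1N\sum_iy_i,\qquad s=\Big(I+\frac1N\sum_iB_iB_i^\top\Big)^{-1}\big(u(x)-\bar y\big).
\]
The matrix is averaged once, and after that each projection costs $2D$ rounds.

Given $\lambda>0$ and $\omega\ge0$ with $\lambda+\omega>\nu$, let $J(w)$ be the solution $z$ of $\nabla f(z)+(\lambda+\omega)z=w$. This equation splits among the agents. The Peaceman--Rachford map \cite{LM,GB} of $f+\frac\omega2\|\cdot-c\|^2$ and $\mathcal V$ is
\[
T_c(\zeta)=(2\Pi-\mathrm{Id})\big(2J(\lambda\zeta+\omega c)-\zeta\big).
\]
Put $\zeta_0=z_0+\nabla f(z_0)/\lambda$ and $\zeta^*=z^*+\nabla f(z^*)/\lambda$. DA-PR has two forms. In both, the output is the $x$-part of $\Pi\zeta_k$.

\emph{Form 1, for $\nu\le10^{-4}m$.} Let $\omega=0$, and write $T$ for $T_c$. Let $\lambda=\sqrt{mL}$, $\beta=10^{-3}/\sqrt\kappa$ and $K=\lceil5/\beta\rceil$. Obtain $\zeta_{k+1}$ by starting at $\zeta_k$ and applying $K$ times the map
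\begin{equation}\label{eq:anchor}
\zeta\mapsto(1-\beta)T(\zeta)+\beta\zeta_k .
\end{equation}
This is a restarted anchored iteration in the spirit of \cite{Halpern,PR}.

\emph{Form 2, for $\nu>10^{-4}m$.} Let
\[
\omega=m+2\nu,\quad\lambda=\sqrt{2\omega L},\quad\beta=\frac\omega{2\lambda},\quad\theta=\sqrt{\frac m{m+2\omega}},\quad K=\Big\lceil\frac1\beta\ln\frac{100}{\theta^2}\Big\rceil .
\]
Starting from $v_{-1}=v_0=z_0$, iterate
\begin{equation}\label{eq:cat}
c_k=v_k+\tfrac{1-\theta}{1+\theta}(v_k-v_{k-1}),\qquad\zeta_{k+1}=T_{c_k}^K(\zeta_k),\qquad v_{k+1}=\Pi\zeta_{k+1}.
\end{equation}
The outer loop is that of Catalyst \cite{LMH,DCat}.

The agents cannot evaluate $J$ exactly with finitely many gradient calls. An accurate approximation is not enough either, because it may be much more sensitive than $J$. We replace $J(w)$ by the \emph{average} of many small gradient steps, as in gradient sliding \cite{Lan}. For an integer $n\ge\lambda+\omega+L$, put
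\[
J_n(w)=\frac1{n^2}\sum_{l=0}^{n^2-1}z^l,\qquad z^0=z_0,\qquad z^{l+1}=z^l-\frac1n\big(\nabla f(z^l)+(\lambda+\omega)z^l-w\big).
\]
This needs no communication.

\subsection{Auxiliary Results}

The first lemma shows that $J_n$ responds to perturbations almost as $J$ does.

\begin{lemma}\label{lem:local}
Under Assumption 2, $\|J_n(w)-J(w)\|\le C_*\|z_0-J(w)\|/n$. Let $J_n'$ be built in the same way from costs $f'$ with $\sup\|\nabla f-\nabla f'\|\le\delta$. Then for all $w,w'$ there is a symmetric matrix $X$ with $-\nu I\preceq X\preceq LI$ such that
\[
\big\|J_n(w)-J_n'(w')-(X+(\lambda+\omega)I)^{-1}(w-w')\big\|\le C_*\big(\|w-w'\|/n+\delta\big).
\]
The same holds for the exact maps, without the term $\|w-w'\|/n$.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{lemma}\label{lem:lip}
In Form 1, $T$ is $e^{3\nu/\lambda}$-Lipschitz. In Form 2,
\[
\|T_c(\zeta)-T_{c'}(\zeta')\|\le(1-\beta)\|\zeta-\zeta'\|+4\beta\|c-c'\| .
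\]
If the two maps use $J_n$ and $J'_n$ in place of $J$, these bounds hold with the additional term $C_*\big((\|\zeta-\zeta'\|+\omega\|c-c'\|)/n+\delta\big)$.
\end{lemma}
\begin{proof}
The reflection $2\Pi-\mathrm{Id}$ is an isometry. Let $Y=X+\omega I$ with $X$ from Lemma \ref{lem:local}. Up to the additional term, the distance to be bounded is the norm of
\[
(\lambda I-Y)(\lambda I+Y)^{-1}(\zeta-\zeta')+2\omega(\lambda I+Y)^{-1}(c-c').
\]
In Form 1 the first matrix has norm at most $(\lambda+\nu)/(\lambda-\nu)\le e^{3\nu/\lambda}$. In Form 2 the spectrum of $Y$ lies in $[\omega/2,4L]=[\beta\lambda,\lambda/\beta]$. So the two matrices have norms at most $1-\beta$ and $2\omega/\lambda=4\beta$.
\end{proof}

In Form 1 the map $T$ need not be a contraction, since $f$ is strongly convex only on $\mathcal V$. The following error bound takes the place of contraction.

\begin{lemma}\label{lem:eb}
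Under Assumptions 1--3, in Form 1, $T(\zeta^*)=\zeta^*$ and $\|\zeta-\zeta^*\|\le25\sqrt\kappa\,\|\zeta-T(\zeta)\|$ for all $\zeta$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:pr}
Let Assumptions 1--3 hold. With $n$ sufficiently large in terms of $m,L,\nu,\eps$, DA-PR is a method with time constant at most $CD\sqrt\kappa\ln(2+\nu/m)$ and exponent at most $C_0\sigma$.
\end{theorem}
\begin{proof}
We first prove convergence with the exact map $J$. Note that $\|\zeta_0-\zeta^*\|\le C_*\|x^*\|$ and $\Pi\zeta^*=z^*$.

\emph{Form 1.} Put $E_k=\|\zeta_k-\zeta^*\|$. Since $3\nu/\lambda\le\beta/2$, the map \eqref{eq:anchor} is a $(1-\beta/2)$-contraction. Its fixed point $\bar\zeta$ satisfies $\|\bar\zeta-\zeta^*\|\le(1-\beta/2)\|\bar\zeta-\zeta^*\|+\beta E_k$, so $\|\bar\zeta-\zeta_k\|\le3E_k$. The fixed-point equation gives $\|\bar\zeta-T(\bar\zeta)\|\le3\beta E_k/(1-\beta)$. By Lemma \ref{lem:eb}, $\|\bar\zeta-\zeta^*\|\le0.08E_k$. Hence
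\[
E_{k+1}\le(0.08+3e^{-5/2})E_k\le E_k/e .
\]
So $\ell+C_*$ outer iterations give error at most $\eps\|x^*\|/2$. Each costs $2DK\le CD\sqrt\kappa$ rounds.

\emph{Form 2.} For $c\in\mathcal V$, let $g(c)$ and $z(c)$ be the minimum and the minimizer of $f_c=f+\frac\omega2\|\cdot-c\|^2$ on $\mathcal V$. The Moreau envelope $g$ is $\omega$-smooth and $\theta^2\omega$-strongly convex on $\mathcal V$. Its minimizer is $z^*$, and $z(c)=c-\nabla g(c)/\omega$. The fixed point of $T_c$ is $\zeta(c)=z(c)+\nabla f_c(z(c))/\lambda$. It satisfies $\Pi\zeta(c)=z(c)$ and $\zeta(z^*)=\zeta^*$, and by Lemma \ref{lem:lip} it is $4$-Lipschitz in $c$.

Let $V_k=V(v_k,v_{k-1})$ be as in Lemma \ref{lem:mom}, with $\alpha_2=\omega$. By Lemma \ref{lem:basic}, $V$ is $2$-Lipschitz in its first argument. Put $E_k=\|\zeta_k-\zeta^*\|$ and $e_k=\|\zeta_{k+1}-\zeta(c_k)\|$. Lemmas \ref{lem:mom} and \ref{lem:lip} give
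\[
e_k\le\frac{\theta^2}{100}\Big(E_k+\frac{4V_k}\theta\Big),\qquad V_{k+1}\le\Big(1-\frac\theta2\Big)V_k+2e_k,\qquad E_{k+1}\le\frac{4V_k}\theta+e_k .
\]
Let $U_k=\max\{V_k,\theta E_k/8\}$. Then $e_k\le0.12\,\theta U_k$, and therefore $U_{k+1}\le(1-\theta/4)U_k$. So $4\ell/\theta+C_*$ outer iterations give error at most $\eps\|x^*\|/2$. Since $1/(\beta\theta)\le\sqrt{24\kappa}$, the time constant is at most $8DK/\theta\le CD\sqrt\kappa\ln(2+\nu/m)$.

\emph{Replacing $J$ by $J_n$.} For a given $\eps$, the number $K_\eps$ of evaluations of $J$ is fixed. All exact updates are $C_*$-Lipschitz and leave the optimal state unchanged. By Lemma \ref{lem:local} and induction, the replacement changes the output by at most $C_*^{K_\eps}\|x^*\|/n$. Choose $n\ge K_\eps$ so large that this is at most $\eps\|x^*\|/2$.

\emph{Sensitivity.} Compare the runs for $f$ and $f'$, where $\sup\|\nabla f-\nabla f'\|\le\delta$. Let $\Xi$ be the largest distance so far between corresponding iterates $\zeta$ and $\zeta'$. Initially $\Xi\le\delta/\lambda$. We apply Lemma \ref{lem:lip}.

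In Form 1, each inner step replaces $\Xi$ by at most $(e^{3\nu/\lambda}+C_*/n)\Xi+C_*\delta$. Hence $\Lambda_\eps\le C_*(1+K_\eps)e^{3\nu K_\eps/\lambda}$. The exponent is at most $3K\nu/\lambda\le C\nu/m\le C\sigma$.

In Form 2 we have $\|c_k-c_k'\|\le3\Xi$. So each outer iteration replaces $\Xi$ by at most $(12+C_*/n)\Xi+C_*\delta$. The exponent is at most $4\ln12/\theta\le C\sqrt{1+\nu/m}$. This is at most $C\sigma$, because $\nu>10^{-4}m$.
\end{proof}

\section{DA-IM}

To match the lower bound below the threshold we also use an elementary scheme that has no local steps. Two network averages give $u(x)$ and $s(x)=\frac1N\sum_i\nabla_2f_i(x_i,u(x))$. These are the two quantities that DAGT tracks. With them agent $i$ obtains its block $\nabla_1f_i(x_i,u(x))+B_i^\top s(x)$ of $\nabla F(x)$. So the step $\mathcal G(x)=x-\nabla F(x)/(2L)$ costs $4D$ rounds.

DA-IM applies Nesterov's momentum only once every $K$ steps, where $1\le K\le2\kappa$. Starting from $v_{-1}=v_0=0$, it iterates
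\begin{equation}\label{eq:im}
v_{k+1}=\mathcal G^K\Big(v_k+\tfrac{1-\theta}{1+\theta}(v_k-v_{k-1})\Big),\qquad\theta^2=1-\Big(1-\frac1{2\kappa}\Big)^K .
\end{equation}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:im}
Under Assumptions 1--3, DA-IM has time constant at most $CD\sqrt{\kappa K}$ and exponent at most $5\sqrt{\kappa/K}$.
\end{lemma}
\begin{proof}See Appendix E.\end{proof}

\begin{lemma}\label{lem:polish}
Under Assumptions 1--3, iterating $\mathcal G$ from the origin gives time constant at most $8D\kappa$ and sensitivity at most $\sqrt2$. Any method with time constant $\tau$ and exponent $S$ can be turned into a method with time constant at most $\tau+8D\kappa S$ and with $\Lambda_\eps\le2$ for all $\eps$.
\end{lemma}
\begin{proof}
The map $\mathcal G$ is a $(1-1/(2\kappa))$-contraction with fixed point $x^*$. A perturbation of $\nabla f$ of size $\delta$ changes it by at most $\sqrt2\delta/(2L)$. This proves the first claim. It also shows that appending $k$ steps preserves accuracy and replaces $\Lambda$ by at most $e^{-k/(2\kappa)}\Lambda+\sqrt2$. Take $k=\lceil2\kappa\ln(2+2\Lambda_\eps)\rceil$. For those $\eps$ with $\Lambda_\eps=\infty$, which are bounded away from zero, iterate $\mathcal G$ from the origin instead.
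\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let Assumptions 1--3 hold with $\kappa\ge100$, and consider methods in the sense of Definitions 1--3.
\begin{enumerate}
\item If $0\le S\le\sigma/25$, then
\[
c_0\Delta\Big(\sqrt\kappa+\frac{\kappa\min\{1,\sigma\}}{1+S}\Big)\le\tau^*(S)\le CD\Big(\sqrt\kappa+\frac{\kappa\min\{1,\sigma\}}{1+S}\Big).
\]
\item If $S\ge C_0\sigma$, then $c_0\Delta\sqrt\kappa\le\tau^*(S)\le CD\sqrt\kappa\ln(2+\nu/m)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Theorem \ref{th:lower}, and the upper bound in part 2 is Theorem \ref{th:pr}. Three cases give the upper bound in part 1.

If $\sigma\le1$, then $\nu\le3m$ and $S\le1$. Theorem \ref{th:pr} and Lemma \ref{lem:polish} give $\tau^*(0)\le CD(\sqrt\kappa+\kappa\sigma)$.

If $\sigma>1$ and $S<5$, use the first claim of Lemma \ref{lem:polish}.

If $\sigma>1$ and $S\ge5$, use Lemma \ref{lem:im} with $K=\lceil25\kappa/S^2\rceil$. The exponent is at most $S$, and the time constant is at most $CD(\sqrt\kappa+\kappa/S)$.
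\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{th:main}, suppose that $\Delta\asymp D$. The best time constant among methods with $\sup_\eps\Lambda_\eps<\infty$ is of order
\[
D\big(\sqrt\kappa+\kappa\min\{1,\nu/m\}\big),
\]
and this order is attained with $\Lambda_\eps\le2$.
\end{corollary}
\begin{proof}
Take $S=0$ in Theorem \ref{th:main}, apply Lemma \ref{lem:polish}, and note that $\min\{1,\sigma\}\asymp\min\{1,\nu/m\}$.
\end{proof}

\begin{remark}
The change at the threshold is abrupt. Let $\nu=m$ and $\Delta\asymp D$. Then $\tau^*(S)\asymp D\kappa$ for $S\le1/100$, while $\tau^*(S)\asymp D\sqrt\kappa$ for $S\ge C_0$. A constant factor in the exponent changes the communication cost by a factor of order $\sqrt\kappa$.
\end{remark}

\begin{remark}
The results are worst-case statements as $\eps\to0$. The hard problems have very large dimension, their perturbations are very small, and their third derivatives are not controlled. The upper bounds use exact averages on a tree, and we have not tried to limit the local work of DA-PR. Since the lower bound holds for affine aggregation, it also holds for larger classes that allow nonlinear $\phi_i$. DA-PR, however, needs the $\phi_i$ to be affine.
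\end{remark}

\section{Conclusion}

For deterministic first-order algorithms, affine aggregation and networks with $\Delta\asymp D$, we have determined the asymptotic communication cost of stable aggregative optimization up to constant factors. With convex local costs, accelerated communication and bounded sensitivity can be had together. With a local nonconvexity as small as the strong convexity modulus, they cannot, and local computation does not help. Acceleration then returns only when the allowed amplification reaches $\eps^{-\Theta(\sqrt{\nu/m})}$. The exact location of this threshold and the need for the factor $\ln(2+\nu/m)$ above it remain open. So do the cases of randomized algorithms and of costs with Lipschitz Hessians.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mom}}
Put $a=v-(1-\theta)v^--\theta v^*$. Then $\|a\|\le V(v,v^-)$, and strong convexity gives $\theta\|v-v^*\|\le V(v,v^-)$. The identity $c-v^*=(v-v^*+a)/(1+\theta)$ yields the bound on $c$.

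Now take $w=(1-\theta)v+\theta v^*$ in \eqref{eq:three} and bound $g(w)$ by strong convexity. This gives
\[
V(v^+,v)^2\le(1-\theta)\tfrac2{\alpha_2}\big(g(v)-g(v^*)\big)-\theta^3(1-\theta)\|v-v^*\|^2+(1-\theta^2)\|c-w\|^2 .
\]
Since $c-w=(a+\theta\cdot\theta(v-v^*))/(1+\theta)$, convexity of the squared norm gives $(1+\theta)\|c-w\|^2\le\|a\|^2+\theta^3\|v-v^*\|^2$. Hence $V(v^+,v)^2\le(1-\theta)V(v,v^-)^2$.

\subsection{Proof of Lemma \ref{lem:chain}}
Let $q\in(0,1)$ solve $q+q^{-1}=2+4\mu$. Then $\ln(1/q)\le2\sqrt\mu$. For orthonormal vectors $v_1,\dots,v_{Q+2}$ write $u_l=\ip{v_l}u$, and put $u_0=1$. Define link $l$ as $\frac14(u_l-u_{l+1})^2$ for $0\le l\le Q+1$, and link $Q+2$ as $\frac14(1-q)u_{Q+2}^2$. Let $G_1$ be $\frac\mu2\|u\|^2$ plus the odd links, and let $G_2$ be $\frac\mu2\|u\|^2$ plus the even links. This pair is admissible, and $u^*=\sum_lq^lv_l$.

Take $d>M+Q+2$ and fix $v_1$. Each later vector will be chosen orthogonal to the earlier vectors and to all queries processed before it is chosen. In epoch $k$, first process the party that does not own link $k$. Its answers involve only $v_1,\dots,v_k$, because its later links will vanish to first order at its queries. Then choose $v_{k+1}$ and process the other party, whose answers involve only $v_1,\dots,v_{k+1}$. Finally choose $v_{Q+2}$ orthogonal to the output as well. Then $q^{Q+2}\le\|\hat u-u^*\|\le\eps/\sqrt{1-q^2}$, which gives the claim.

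\subsection{Proof of Lemma \ref{lem:local}}
Put $\alpha_1=\lambda+\omega-\nu$ and $\alpha_2=\lambda+\omega+L$. By Lemma \ref{lem:basic}, each step in the definition of $J_n$ is a $(1-\alpha_1/n)$-contraction with fixed point $J(w)$. Summing the geometric series proves the first claim.

In the rest of this proof, $O(\cdot)$ hides constants $C_*$. Put
\[
g=w-w',\qquad\rho=\|g\|+\delta,\qquad\epsilon_n=\|g\|/n+\delta .
\]
Let $\xi_l=z^l-z'^l$ be the difference of the two sequences, and let $b_l=\nabla f(z^l)-\nabla f(z'^l)+(\lambda+\omega)\xi_l$. Then $\xi_0=0$ and
\[
n(\xi_l-\xi_{l+1})=b_l-g+e_l,\qquad\|e_l\|\le\delta .
\]
By contraction $\|\xi_l\|\le\rho/\alpha_1$, and hence $\|\xi_l-\xi_{l+1}\|=O(\rho/n)$.

Let a bar denote the average over $0\le l<n^2$. Average the recursion, and also average its inner product with $\xi_l$. Using $2\ip{\xi_l-\xi_{l+1}}{\xi_l}=\|\xi_l\|^2-\|\xi_{l+1}\|^2+\|\xi_l-\xi_{l+1}\|^2$ and telescoping, we get
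\[
\bar b=g+O(\epsilon_n),\qquad\overline{\ip b\xi}=\ip g{\bar\xi}+O(\rho\epsilon_n).
\]
Part 1 of Lemma \ref{lem:basic} applies to each pair $(b_l,\xi_l)$. Averaging it and using Jensen's inequality gives
\[
(\alpha_1+\alpha_2)\ip g{\bar\xi}\ge\|g\|^2+\alpha_1\alpha_2\|\bar\xi\|^2-O(\rho\epsilon_n).
\]
Put $a_\pm=(\alpha_1^{-1}\pm\alpha_2^{-1})/2>0$. Completing the square yields $\|\bar\xi-a_+g\|^2\le a_-^2\|g\|^2+O(\rho\epsilon_n)$. Since $\rho\le\|g\|+\epsilon_n$, the point $\bar\xi$ is within $O(\epsilon_n)$ of the ball with center $a_+g$ and radius $a_-\|g\|$.

Every point of this ball has the form $(a_+I+a_-Y)g$, where $Y$ is a multiple of a symmetric orthogonal matrix and $\|Y\|\le1$. The matrix $a_+I+a_-Y$ has its spectrum in $[\alpha_2^{-1},\alpha_1^{-1}]$. It therefore equals $(X+(\lambda+\omega)I)^{-1}$ with $-\nu I\preceq X\preceq LI$. Letting $n\to\infty$ along a subsequence on which $X$ converges gives the statement for the exact maps.

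\subsection{Proof of Lemma \ref{lem:eb}}
We have $J(\lambda\zeta^*)=z^*$, and $\nabla f(z^*)$ is normal to $\mathcal V$. Hence $T(\zeta^*)=\zeta^*$. Put
\[
z=J(\lambda\zeta),\quad\xi=z-z^*,\quad a=\nabla f(z)-\nabla f(z^*),\quad E=\|\zeta-\zeta^*\|,\quad\rho=\|\zeta-T(\zeta)\| .
\]
Let $\parallel$ and $\perp$ denote the components along and normal to $\mathcal V$. Then
\[
\zeta-\zeta^*=\xi+a/\lambda,\qquad\|T(\zeta)-\zeta^*\|=\|\xi-a/\lambda\|,\qquad\zeta-T(\zeta)=2\xi_\perp+2a_\parallel/\lambda .
\]
It follows that $\|\xi_\perp\|\le\rho/2$ and $4\ip a\xi/\lambda=E^2-\|T(\zeta)-\zeta^*\|^2\le2\rho E$. Also $\|\xi\|\le\lambda E/(\lambda-\nu)\le\sqrt2E$. Thus
\[
\Omega:=\ip{a+\nu\xi}\xi\le\lambda\rho E/2+2\nu E^2 .
\]

Let $g$ be the function $f+\frac\nu2\|\cdot\|^2$ minus its tangent at $z^*$. It is convex and $2L$-smooth, with minimum $0$ at $z^*$. Convexity and Lemma \ref{lem:basic} give $g(z)\le\Omega$ and $\|a+\nu\xi\|^2\le2L\Omega$. They also show that $\sqrt g$ is $\sqrt L$-Lipschitz. Strong convexity on $\mathcal V$ gives $g(z^*+\xi_\parallel)\ge\frac m4\|\xi_\parallel\|^2$. Hence $\|\xi_\parallel\|\le2\sqrt{\Omega/m}+\sqrt\kappa\,\rho$, and so
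\[
E\le\|\xi\|+\|a+\nu\xi\|/\lambda\le4\sqrt{\Omega/m}+2\sqrt\kappa\,\rho .
\]
Suppose that $25\sqrt\kappa\,\rho<E$. Since $\nu\le10^{-4}m$, we get $\Omega/m\le0.0202E^2$. The last inequality then gives $E\le0.65E$, a contradiction.

\begin{thebibliography}{99}
\bibitem{LXH} X. Li, L. Xie and Y. Hong, ``Distributed aggregative optimization over multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022. arXiv:2005.13436.
\bibitem{LCCX} J. Liu, S. Chen, S. Cai and C. Xu, ``Accelerated distributed aggregative optimization,'' arXiv:2304.08051, 2023.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
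\bibitem{Mudag} H. Ye, L. Luo, Z. Zhou and T. Zhang, ``Multi-consensus decentralized accelerated gradient descent,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{DCat} T. Cao, X. Chen and G. Scutari, ``DCatalyst: A unified accelerated framework for decentralized optimization,'' arXiv:2501.18114, 2025.
\bibitem{HRS} M. Hardt, B. Recht and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{ICML}, 2016.
\bibitem{CJY} Y. Chen, C. Jin and B. Yu, ``Stability and convergence trade-off of iterative optimization algorithms,'' arXiv:1804.01619, 2018.
\bibitem{AK1} A. Attia and T. Koren, ``Algorithmic instabilities of accelerated gradient descent,'' in \emph{NeurIPS}, 2021.
\bibitem{AK2} A. Attia and T. Koren, ``Uniform stability for first-order empirical risk minimization,'' in \emph{COLT}, 2022.
\bibitem{ZYKH} L. Zhang, J. Yang, A. Karbasi and N. He, ``Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization,'' in \emph{NeurIPS}, 2023.
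\bibitem{Ahn} K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli and G. I. Shamir, ``Reproducibility in optimization: Theoretical framework and limits,'' in \emph{NeurIPS}, 2022.
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{LM} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
\bibitem{GB} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
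\bibitem{Halpern} B. Halpern, ``Fixed points of nonexpanding maps,'' \emph{Bull. Amer. Math. Soc.}, vol. 73, 1967.
\bibitem{PR} J. Park and E. K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in \emph{ICML}, 2022.
\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{Lan} G. Lan, ``Gradient sliding for composite optimization,'' \emph{Math. Program.}, vol. 159, 2016.
\end{thebibliography}

\end{document}
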